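# A Contraction Proof of Stationary Optimality in Saturated Transmission Power Control with Continuous Reception Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Wu, Johansson, Shi and Shi model joint power control and remote estimation over a finite ergodic Markov fading channel as an average cost belief-state Markov decision process. Its actions are piecewise Lipschitz power rules that use full power outside a ball, and full power is assumed to stabilize the estimation error. Their main theorem asserts that the optimality equation has a solution and that a deterministic stationary policy is optimal. We give a short proof: modulo constants, an iterate of the Bellman operator is a contraction. Like the original argument, the proof needs the reception probability to be continuous in the power, which is automatic for finitely many power levels. The original statement asks only for continuity almost everywhere, and we show by an example that it is false in that generality. Under that weaker hypothesis, our argument still gives the optimality equation with an infimum, nearly optimal stationary policies, and an optimal time-varying policy.

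## 1 Introduction

A wireless sensor can make its packets more likely to arrive by spending more power. When the power depends on the measurement, a lost packet also tells the receiver something about that measurement. The power controller and the estimator must therefore be designed together. This leads to a Markov decision process (MDP) whose states are probability densities and whose actions are functions. The main theorem of Ren et al. [1, Theorem 1] concerns the existence of an optimal deterministic stationary policy for this MDP. This paper gives a simpler proof of it.

### 1.1 Related Work

Finite horizon joint designs were obtained by majorization in [2, 3]. For the average cost, the proof in [1] verifies five conditions in order to apply Schäl's vanishing discount theorem [4]. It uses the weak topology on beliefs, a generalized Skorohod space of actions, Fatou lemmas for varying measures, and stopping time bounds on discounted value functions.

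Later works [5, 6] treat scalar sources with other channel information. They identify the optimal estimator and then let the discount vanish in the resulting single-agent problem, so they do not cover a general system matrix. The filter contraction method of [7] requires a compact state space. We know of no other proof for the vector model of [1].

The tools used here are established. White [8] proved convergence of relative value iteration for finite MDPs in which one state is reached in a fixed number of steps with uniformly positive probability. The weighted norm modulo constants, and the tuning of its weight, come from Hairer and Mattingly's proof of Harris' theorem [9]. Nonlinear versions appear in [10, 11], and a related fixed point method appears in [12]. Lemma 1 below is an instance of these ideas, proved here in full. Forced transmission at large errors was used to obtain ergodicity in [13, 14], where the state of the MDP is finite-dimensional.

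### 1.2 Contributions

Minorization conditions are usually too demanding for belief processes [15]. Our observation is that the model of [1] satisfies one, together with a drift condition, uniformly over all policies. Both come from the use of full power outside a ball. The process noise always puts a fixed amount of mass outside that ball, so a packet arrives with probability bounded below, and each arrival resets the belief.

These two estimates give the optimality equation directly, without any discounted problem. Beyond basic measure theory and facts about finite matrices, the proof uses only Banach's fixed point theorem, the Arzelà–Ascoli theorem, and a textbook measurable selection theorem.

One hypothesis of [1] has to be corrected. Theorem 1 gives every conclusion of [1, Theorem 1] when the reception probability is continuous in the power, a property that the proof in [1] also uses (Remark 1). Theorem 2 shows that continuity almost everywhere is insufficient, and proves what remains true under it. The structural results of [1] for scalar systems are not revisited.

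### 1.3 Paper Organization

Sections 2 and 3 recall the model and the MDP. Section 4 contains the proof of the main theorem. Section 5 treats discontinuous reception probabilities, and Section 6 concludes. The appendix checks that our measurability conventions agree with those of [1].

### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite order, and $\mathbf 1_{s_0}$ for the indicator of a point $s_0$. The spectral radius of $A$ is $|\lambda_{\max}(A)|$. Unmarked integrals are Lebesgue integrals over $\mathbb R^n$, and
$$\|g\|_*=\int(1+\|e\|^2)\,|g(e)|\,de .$$

## 2 System Model

### 2.1 State Process

The sensor observes
$$x_{k+1}=Ax_k+w_k\in\mathbb R^n,\qquad |\lambda_{\max}(A)|>1 .$$
The noises $w_k$ are i.i.d. with an everywhere positive density $\nu$, mean zero and finite covariance $W\succ0$. The MDP of [1] is the case of Gaussian $\nu$.

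### 2.2 Wireless Communication Model

The channel gain $h_k$ takes values in a finite set $\mathcal H\subset\mathbb R_+$ with least element $\underline h$. It is known before the transmission at time $k$.

**Assumption 1.** The gains form an irreducible aperiodic Markov chain with transition probabilities $\pi(h'|h)$, independent of the state process.

### 2.3 Power Controller and Remote Estimator

The power $u_k$ lies in a compact set $\mathcal U\subset\mathbb R_+$ that contains $0$ and has largest element $\bar u$. Given the past and $(x_k,u_k,h_k)$, the packet $x_k$ arrives with probability $q(u_k,h_k)$. The outcome is fed back to the sensor, and the estimator outputs the conditional mean of $x_k$.

**Assumption 2.** The function $q$ is nondecreasing in each argument, $q(0,h)=0$, and $\beta:=1-q(\bar u,\underline h)$ satisfies $\beta\,|\lambda_{\max}(A)|^2<1$.

**Assumption 3.** For each $h$, the function $q(\cdot,h)$ is continuous on $\mathcal U$.

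**Remark 1.** Assumptions 1 and 2 are those of [1]. In place of Assumption 3, [1] asks for continuity almost everywhere, which already follows from monotonicity. However, its Section 4.3 infers $q(a_i,h)\to q(a,h)$ a.e. from the convergence of actions $a_i\to a$. For actions that are constant on the ball $\mathcal E$ defined below, this inference is exactly Assumption 3.

## 3 Problem Definition

Let $\tau(k)$ be the last arrival time before $k$, and let $e_k=x_k-A^{k-\tau(k)}x_{\tau(k)}$ be the innovation. Then $e_{k+1}=w_k$ after an arrival, and $e_{k+1}=Ae_k+w_k$ after a loss. The belief $\theta_k$ is the estimator's conditional density of $e_k$ before transmission. The belief-state MDP of [1] has the following components.

**(i) States.** The state space is $\mathcal S=\Theta\times\mathcal H$, where $\Theta$ is the set of a.e. positive probability densities with finite second moment. We metrize $\Theta$ by $\|\cdot\|_*$, which makes $\mathcal S$ a separable metric space.

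**(ii) Actions.** Fix $L>0$, $M\ge0$, and a finite partition of $\mathcal E=\{e:\|e\|\le L\}$ into Borel cells with Lebesgue-null boundaries. (This is the common refinement $\overline\Delta$ of [1].) The set $\mathcal A$ consists of the functions $a:\mathbb R^n\to\mathcal U$ that equal $\bar u$ outside $\mathcal E$ and are $M$-Lipschitz on each cell. Action $a$ prescribes the power $a(e_k)$. We give $\mathcal A$ the uniform metric. It is compact by the Arzelà–Ascoli theorem, applied to the Lipschitz extensions to the closure of each cell.

**(iii) Transitions.** For a state $s=(\theta,h)$ and an action $a$, put
$$g(e)=\bigl(1-q(a(e),h)\bigr)\theta(e),\qquad p=\int g,\qquad (Kg)(x)=\int\nu(x-Ae)\,g(e)\,de .$$
Thus $p$ is the loss probability. The next belief is $\nu$ after an arrival and $Kg/p$ after a loss. The expected value of a function $f$ at the next state is
$$P_af(s)=\sum_{h'}\pi(h'|h)\Bigl[(1-p)\,f(\nu,h')+p\,f(Kg/p,h')\Bigr].\tag{1}$$

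**(iv) Cost.** With a weight $\alpha\ge0$ and $\hat e=p^{-1}\int e\,g(e)\,de$,
$$C(s,a)=\alpha\int a\,\theta+\int\|e-\hat e\|^2g(e)\,de .\tag{2}$$

When $p=0$, the last terms of (1) and (2) are zero. Since the mean minimizes the squared error, the last term of (2) is at most $\|g\|_*\le\|\theta\|_*$.

Let $\mathcal D$ be the class of all policies, which may be randomized and history dependent. A deterministic stationary policy takes $a_k=d(s_k)$ for a Borel map $d:\mathcal S\to\mathcal A$, and is also denoted by $d$.

**Problem 1.** For every initial state $s\in\mathcal S$, minimize over $\mathbf d\in\mathcal D$ the average cost
$$J(\mathbf d,s)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E^{\mathbf d}_s\bigl[C(s_k,a_k)\bigr].$$

**Remark 2.** In [1], beliefs carry the weak topology and actions a Skorohod distance. Problem 1 depends on these choices only through measurability, and the appendix shows that our results hold under those conventions too.

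## 4 Optimal Deterministic Stationary Policy: Existence by Contraction

**Theorem 1.** *Under Assumptions 1–3, there are a constant $\rho^*$ and a continuous function $Q^*:\mathcal S\to\mathbb R$ such that*
$$Q^*(s)=\min_{a\in\mathcal A}\bigl\{C(s,a)-\rho^*+P_aQ^*(s)\bigr\}\qquad\text{for all }s\in\mathcal S.\tag{3}$$
*There is a Borel map $d^*:\mathcal S\to\mathcal A$ attaining the minimum at every $s$, and*
$$J(d^*,s)=\rho^*\le J(\mathbf d,s)\qquad\text{for all }s\in\mathcal S,\ \mathbf d\in\mathcal D .$$

In [1] the minimum in (3) is written over deterministic stationary policies. This is equivalent, because constant maps are such policies. The optimal cost is allowed there to depend on the state, whereas here it is shown to be constant.

Let $\mathcal B$ be the space of functions $f:\mathcal S\to\mathbb R$ for which $|f(\theta,h)|/\|\theta\|_*$ is bounded. No measurability is needed yet, since (1) is a finite sum. Define
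$$Tf(s)=\inf_{a\in\mathcal A}\{C(s,a)+P_af(s)\},\qquad Gf(s)=\inf_{a\in\mathcal A}P_af(s).$$
We verify three conditions and then derive the theorem from them.

**C1** (*Drift*). There are a matrix $X\succeq I$ and constants $\lambda\in(0,1)$, $b>0$ such that $v(\theta,h)=\int e^\top Xe\,\theta(e)\,de$ satisfies $P_av\le\lambda v+(1-\lambda)b$ for every $a$.

**C2** (*Reset*). There are a state $s_0$, an integer $m\ge1$ and $\varepsilon\in(0,1)$ such that $G^m\mathbf 1_{s_0}\ge\varepsilon$ on $\mathcal S$.

**C3** (*Continuity*). If $f\in\mathcal B$ is continuous, then $C(s,a)+P_af(s)$ is continuous on $\mathcal S\times\mathcal A$.

Assumption 3 is used only for C3.

### 4.1 Drift Condition C1

By Assumption 2, the series $X=\sum_{j\ge0}\beta^j(A^j)^\top A^j$ converges. Choose $\lambda\in(0,1)$ with $(1-\lambda)X\preceq I$. Then
$$\beta A^\top XA=X-I\preceq\lambda X .$$
For every action, $g\le\theta$ on $\mathcal E$ and $g\le\beta\theta$ outside $\mathcal E$. Since the noise has mean zero,
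$$P_av(s)=\operatorname{Tr}(XW)+\int e^\top A^\top XAe\;g(e)\,de\le\operatorname{Tr}(XW)+L^2\|A^\top XA\|+\lambda v(s).$$
This is C1, with $(1-\lambda)b=\operatorname{Tr}(XW)+L^2\|A^\top XA\|$.

### 4.2 Reset Condition C2

Let $w\sim\nu$ have first coordinate $w^{(1)}$, and put
$$\sigma=\min\{\mathbb P(w^{(1)}>L),\ \mathbb P(w^{(1)}<-L)\}>0 .$$
Considering the sign of the first coordinate of $x$ gives $\mathbb P(\|x+w\|>L)\ge\sigma$ for every $x\in\mathbb R^n$. Both $\nu$ and $Kg/p$ are mixtures of translates of $\nu$. Hence every transition lands in the set $\mathcal S'$ of states whose belief has mass at least $\sigma$ outside $\mathcal E$.

Full power is used outside $\mathcal E$. On $\mathcal S'$, the arrival probability is therefore at least $\delta=\sigma(1-\beta)>0$ under every action. Fix $h_0\in\mathcal H$ and let $s_0=(\nu,h_0)$. Then
$$G\mathbf 1_{s_0}(\theta,h)\ge\delta\,\pi(h_0|h)\qquad\text{on }\mathcal S'.$$
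All transitions land in $\mathcal S'$, and the gain moves by $\pi$ whatever the action. Induction thus gives
$$G^m\mathbf 1_{s_0}(\theta,h)\ge\delta\,\pi^m(h_0|h)\qquad\text{on }\mathcal S,\text{ for all }m\ge2,$$
where $\pi^m$ is the $m$-step transition matrix. By Assumption 1, all its entries are positive for some $m\ge2$. Take $\varepsilon=\delta\min_h\pi^m(h_0|h)$.

### 4.3 Continuity Condition C3

Fix $h$ and let $(\theta_i,a_i)\to(\theta,a)$, with corresponding $g_i,p_i$ and $g,p$. Then $\int a_i\theta_i\to\int a\theta$. By Assumption 3 and dominated convergence,
$$\|g_i-g\|_*\le\|\theta_i-\theta\|_*+\bigl\|\bigl(q(a_i,h)-q(a,h)\bigr)\theta\bigr\|_*\to0 .$$
So the moments of $g_i$ of order at most two converge, and in particular $p_i\to p$. Also $\|Kg_i-Kg\|_*\to0$, because $K$ is linear and
$$\|K\psi\|_*\le\int\bigl(1+\|Ae\|^2+\operatorname{Tr}W\bigr)|\psi(e)|\,de\le\text{const}\cdot\|\psi\|_* .$$

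If $p>0$, it follows that every term of (1) and (2) converges to its value at $(\theta,a)$. If $p=0$, then $g=0$. The last terms of (1) and (2) are bounded in absolute value by $\text{const}\cdot\|Kg_i\|_*$ and $\|g_i\|_*$ respectively, so they tend to zero, as required.

### 4.4 Contraction of the Bellman Operator

**Lemma 1.** *Under C1 and C2, there are $Q^*\in\mathcal B$ and $\rho^*\in\mathbb R$ with $TQ^*=Q^*+\rho^*$. Moreover, $T^{mk}0-c_k\to Q^*$ locally uniformly for suitable constants $c_k$.*

*Proof.* Put
$$R=2b/\varepsilon,\qquad \omega=R+v,\qquad \kappa=\max\{\lambda,\,1-\varepsilon/2\}<1 .$$
The weight $\omega$ is continuous and lies between two positive multiples of $\|\theta\|_*$. So $\mathcal B$ is a Banach space under $\|f\|_\omega=\sup|f|/\omega$. By C1 and the bound following (2), both $T$ and $G$ map $\mathcal B$ into itself. Both commute with the addition of constants.

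The operator $G$ is monotone, superadditive and positively homogeneous, and $Tf-Tf'\ge G(f-f')$. Iterating gives $T^mf-T^mf'\ge G^m(f-f')$. Condition C1 says that $G(b-v)\ge\lambda(b-v)$. Hence $G^m(b-v)\ge\lambda^m(b-v)\ge-\lambda v$, that is,
$$G^m(-\omega)\ge-(R+b+\lambda v).$$

Let $y=f-f'$ and $t=\|y\|_\omega$. Then $y\ge-t\omega+c\,\mathbf 1_{s_0}$, where $c=y(s_0)+t\omega(s_0)\ge0$. Using C2, $\omega(s_0)\ge R$ and $b=\varepsilon R/2$, we get
$$
\begin{aligned}
T^mf-T^mf'&\ge t\,G^m(-\omega)+c\,G^m\mathbf 1_{s_0}\\
&\ge-t(R+b+\lambda v)+\varepsilon\bigl(y(s_0)+tR\bigr)\\
&=\varepsilon y(s_0)-t\bigl((1-\varepsilon/2)R+\lambda v\bigr)\\
&\ge\varepsilon y(s_0)-\kappa t\,\omega .
\end{aligned}
$$
Exchanging $f$ and $f'$ gives the matching upper bound, so
$$\|T^mf-T^mf'-\varepsilon y(s_0)\|_\omega\le\kappa\,\|f-f'\|_\omega .$$

Thus $T^m$ is a $\kappa$-contraction of the quotient Banach space $\mathcal B/\mathbb R$ of functions modulo constants. It has a unique fixed class $[Q^*]$, which is the limit of $[T^{mk}0]$. Since $T$ commutes with $T^m$, the class $[TQ^*]$ is also fixed. Hence $TQ^*-Q^*$ is a constant $\rho^*$. Finally, convergence in $\|\cdot\|_\omega$ is locally uniform because $\omega$ is continuous. ∎

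### 4.5 Proof of Theorem 1

By C3 and the compactness of $\mathcal A$, the operator $T$ preserves continuity. The function $Q^*$ of Lemma 1 is therefore continuous. By C3 again, the infimum defining $TQ^*$ is attained, which proves (3).

We use the following selection theorem [16, Proposition 7.33]. If $Y$ is metrizable, $Z$ is compact metrizable and $F:Y\times Z\to\mathbb R$ is lower semicontinuous, then some Borel map $d:Y\to Z$ satisfies $F(y,d(y))=\min_zF(y,z)$ for all $y$. Applied to $C(s,a)+P_aQ^*(s)$, it provides $d^*$.

Under any policy, C1 gives $\mathbb E\,v(s_k)\le v(s_1)+b$, so $\mathbb E|Q^*(s_k)|$ is bounded in $k$. By (3),
$$C(s_k,a_k)\ge\rho^*+Q^*(s_k)-P_{a_k}Q^*(s_k),$$
with equality under $d^*$. Taking expectations and summing yields
$$\frac1N\sum_{k=1}^N\mathbb E\,C(s_k,a_k)\ge\rho^*+\frac{Q^*(s_1)-\mathbb E\,Q^*(s_{N+1})}{N},\tag{4}$$
again with equality under $d^*$. The last term tends to zero, and the theorem follows. ∎

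## 5 Discontinuous Reception Probabilities: Limits of Stationarity

We now drop Assumption 3, which leaves the hypotheses as printed in [1].

**Theorem 2.**

*(i) Under Assumptions 1 and 2, equation (3) with an infimum in place of the minimum has a solution with $\rho^*$ constant and $Q^*$ Borel. The optimal cost is $\rho^*$ from every state, and it is attained by a deterministic policy of the form $a_k=d_k(s_k)$. For each $\eta>0$, some deterministic stationary policy has cost at most $\rho^*+\eta$ from every state.*

*(ii) There is a scalar Gaussian instance satisfying Assumptions 1 and 2, with $q$ continuous except at one point, in which no deterministic stationary policy is optimal.*

*Proof.* (i) Lemma 1 still applies. With $a_i=a$ fixed, the argument of Section 4.3 does not need Assumption 3. It shows that $C(\cdot,a)+P_af$ is upper semicontinuous whenever $f\in\mathcal B$ is. Infima and locally uniform limits preserve upper semicontinuity. Hence $Q^*$ and each function $F_a=C(\cdot,a)+P_aQ^*$ are upper semicontinuous. In particular $Q^*$ is Borel, and (4) gives $J\ge\rho^*$ for all policies.

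For each rational $t$, the open sets $\{F_a<t\}$, $a\in\mathcal A$, cover $\{TQ^*<t\}$. Countably many of them suffice, since $\mathcal S$ is a separable metric space. Collecting the corresponding actions over all $t$ gives a sequence $(a^j)$ with $\inf_jF_{a^j}=Q^*+\rho^*$.

Let $d^\eta(s)$ be the first $a^j$ with $F_{a^j}(s)<Q^*(s)+\rho^*+\eta$. This map is Borel, and the summation leading to (4) gives $J(d^\eta,s)\le\rho^*+\eta$. Using $d^{1/k}$ at time $k$ gives cost $\rho^*$, because $N^{-1}\sum_{k\le N}1/k\to0$.

(ii) Take $n=1$, $A=2$, standard normal noise, a single channel state, $\alpha=1$, $\mathcal U=[0,1]$, and
$$q(0)=0,\qquad q(u)=1\quad\text{for }u>0 .$$
The constants $L$ and $M$ and the partition are arbitrary. Put $\xi=\mathbb P(|w|>L)>0$. The action equal to $\eta\in(0,1]$ on $[-L,L]$ always succeeds, and using it forever costs $\xi+\eta(1-\xi)$. Hence $\rho^*\le\xi$.

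The normal density is symmetric and unimodal, so $\mathbb P(|x+w|>L)\ge\xi$ for every $x$. From time 2 on, every belief therefore has mass at least $\xi$ outside $[-L,L]$. Each such stage costs at least $\xi$ and succeeds with probability at least $\xi$. Consequently $\mathbb P(\theta_k=\nu)\ge\xi$ for $k\ge3$.

At the belief $\nu$, every action costs strictly more than $\xi$. Either it spends positive power on a non-null subset of $[-L,L]$, or it vanishes a.e. there and incurs the distortion $\int_{-L}^Le^2\nu(e)\,de>0$. So every deterministic stationary policy $d$ and every initial state $s$ satisfy
$$J(d,s)\ge\xi+\xi\bigl(C(\nu,d(\nu))-\xi\bigr)>\xi\ge\rho^* .\qquad∎$$

## 6 Conclusion and Future Work

In the model of [1], using full power outside a ball bounds the expected second moment of the belief and forces regular resets. These two facts make an iterate of the Bellman operator a contraction modulo constants. An optimal deterministic stationary policy follows when the reception probability is continuous, and may fail to exist otherwise.

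Our counterexample is not right-continuous, and we have not determined whether right-continuity of $q(\cdot,h)$ suffices. Removing the saturation constraint would require a different argument, since both C1 and C2 rely on it.

## Appendix: Measurability Conventions

**Beliefs.** The weak topology and the finer $\|\cdot\|_*$ topology have the same Borel sets on $\Theta$. Indeed, $\|\theta-\theta_0\|_*$ is the supremum of $\int\psi\,(\theta-\theta_0)$ over continuous compactly supported $\psi$ with $|\psi(e)|\le1+\|e\|^2$. Closed norm balls are therefore weakly closed. By separability, every norm-open set is a countable union of such balls.

**Actions.** The Skorohod distance of [1] compares two actions uniformly after a small deformation of $\mathcal E$, and actions at distance zero are identified. Such actions agree in the interiors of the cells, hence a.e., so they have the same costs and transitions.

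Taking the identity deformation shows that the Skorohod distance is at most the uniform distance. The projection $a\mapsto[a]$ is thus a continuous surjection of compact metric spaces. It has a Borel right inverse, by the selection theorem of Section 4.5 applied to the distance between a given class and $[a]$. So every policy in the sense of [1] lifts to one of ours with the same cost, and our Borel decision rules project to Borel decision rules in the sense of [1].

**Discontinuous $q$.** For fixed $g_0$, the quantity $\|g-g_0\|_*$ is continuous in $s$. It is Borel in $a$ by Fubini's theorem, since $(a,e)\mapsto a(e)$ and the monotone function $q(\cdot,h)$ are Borel. By separability, $(s,a)\mapsto g$ is jointly Borel. Hence the cost and the transition kernel are Borel, and Problem 1 is well defined without Assumption 3.
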